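# Distributed dual averaging with forgetting: stationarity rates for nonconvex constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonconvex optimization over a compact convex set by agents that communicate through a stochastic network. Distributed dual averaging is known to reduce the squared change between consecutive iterates at rate $\mathcal O(1/t)$, but this change can be small far from any stationary point. We insert one scalar forgetting factor into the dual update. The known rate persists under a weaker stepsize condition, and we obtain rates for the Frank–Wolfe gap, which vanishes exactly at stationary points. For every bounded proximal function, the expected number of rounds in which the gap exceeds $\epsilon$ is $\mathcal O(\epsilon^{-4})$. We prove that this exponent is sharp for the Euclidean proximal function, even if the averaging weights are chosen adaptively. For a proximal function built from a self-concordant barrier, the number falls to $\mathcal O(\epsilon^{-2})$. With a vanishing forgetting factor, the squared gap of every agent is then almost surely $\mathcal O(1/t)$ outside a set of rounds of density zero.

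## 1. Introduction

In distributed optimization, a group of agents minimizes a common objective by combining local computation with messages to neighbors. We study the case in which the local objectives are smooth and nonconvex, the agents share a convex constraint, and the links are random.

On deterministic networks, proximal gradient tracking reaches stationary points at rate $\mathcal O(1/t)$ (Scutari and Sun, 2019; Xin et al., 2021). Distributed dual averaging (DDA) mixes dual variables instead, which suits constraints and random links (Duchi et al., 2012; Liu et al., 2023). Its nonconvex analysis is due to Liu et al. (2022). Their Theorem 2 bounds the squared change of an auxiliary sequence, plus the consensus error, by $\mathcal O(1/t)$. Qiu et al. (2026) obtained the same rate for a Bregman residual of a related method on a fixed network. A small residual of either kind does not imply approximate stationarity, since a large dual variable can hold the iterate almost still at the boundary.

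Recent centralized results show that this obstacle is real. Stochastic dual averaging converges without constraints (T. Liu et al., 2025). With constraints, Anagnostides et al. (2026a) proved exponential lower bounds for uniformly weighted dual averaging. Anagnostides et al. (2026b) constructed a smooth problem on which its continuous-time Euclidean version keeps a constant stationarity gap forever. Their positive result, for analytic objectives on polytopes, is asymptotic.

We strengthen Theorem 2 of Liu et al. (2022) under the same assumptions on the problem and the network. The only change to the algorithm is that the dual variable is divided by $1+\gamma_t$ in round $t$, so $\gamma_t\equiv0$ gives the original method. The contributions are as follows.

1. The $\mathcal O(1/t)$ bound on the original residual holds for every nonincreasing sequence $\gamma_t\in[0,1]$, under an explicit and strictly weaker stepsize condition.
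2. With a barrier proximal function, which exists for every compact convex set, the $\mathcal O(1/t)$ rate holds for the squared Frank–Wolfe gap at the agents' own iterates.
3. With any bounded proximal function, the mean squared gap decays as $\mathcal O(t^{-1/2})$. For the Euclidean proximal function we prove a matching lower bound, using one objective that is hard for all admissible weights at once.

Several ingredients have precedents. Weighted dual averaging is due to Nesterov (2009), and Liu et al. (2023) use geometric weights for strongly convex problems. The closest upper bound is that of Cen et al. (2022), whose discounted multiplicative weights method needs $\tilde{\mathcal O}(\epsilon^{-4})$ iterations in finite potential games. Centralized interior-point methods attain $\mathcal O(\epsilon^{-2})$ by decreasing the objective plus a small multiple of a barrier (Haeser et al., 2019; Dvurechensky and Staudigl, 2024), and we use the same potential. Our lower bound borrows from Anagnostides et al. (2026b) the idea of hiding descent directions in inactive coordinates with oscillating gradients. What is new in it is a drift that survives reweighting and yields the exact exponent.

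*Notation.* The Euclidean norm is $\|\cdot\|$, the projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $(s)_+=\max\{s,0\}$. The spectral radius is $\rho(\cdot)$. For a random collection $\mathbf v=(v_1,\dots,v_n)$, put $\bar v=\frac1n\sum_iv_i$, $\tilde{\mathbf v}=(v_i-\bar v)_i$, and $\|\mathbf v\|_{\mathbb E}^2=\frac1n\sum_i\mathbb E\|v_i\|^2$.

## 2. Problem Statement

### 2.1 Optimization problem

Let $\mathcal X\subset\mathbb R^m$ be compact and convex, with diameter $D>0$. The problem is

$$f^*=\min_{x\in\mathcal X}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .$$

**Assumption 1.** Every $f_i$ is continuously differentiable near $\mathcal X$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$.

**Definition 1 (stationarity gap).** The Frank–Wolfe gap (see Lacoste-Julien, 2016) at $x\in\mathcal X$ is

$$\mathcal G(x)=\max_{u\in\mathcal X}\langle\nabla f(x),x-u\rangle .$$

This function is continuous and nonnegative, and it does not depend on any algorithm. It vanishes exactly when $-\nabla f(x)$ lies in the normal cone of $\mathcal X$ at $x$.

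### 2.2 Communication network

Agent $i$ knows only $f_i$. In round $t$ it gives weight $p_{ij}^{(t)}\ge0$ to the message of agent $j$, with weight zero if the link is absent. Write $P^{(t)}=[p^{(t)}_{ij}]$.

**Assumption 2.** Each $P^{(t)}$ is doubly stochastic and independent of the past. For some $\beta\in(0,1)$ and all $t$,

$$\rho\big(\mathbb E[P^{(t)\top}P^{(t)}]-\mathbf 1\mathbf 1^\top/n\big)\le\beta^2 .$$

Consequently, whenever $\mathbf v$ is determined by $P^{(0)},\dots,P^{(t-1)}$,

$$\|P^{(t)}\tilde{\mathbf v}\|_{\mathbb E}\le\beta\|\tilde{\mathbf v}\|_{\mathbb E}. \tag{1}$$

## 3. Dual Averaging with Forgetting for Nonconvex Optimization

This section introduces the centralized method, relates its dual variable to stationarity, and proves the lower bound. The centralized upper bounds are the case $n=1$ of Section 4.

**Definition 2 (proximal function).** Fix $a>0$ and $x^{(0)}\in\mathcal X$. A proximal function is a closed, $a^{-1}$-strongly convex function $d:\mathbb R^m\to[0,\infty]$ with $\operatorname{dom}d\subseteq\mathcal X$ and $d(x^{(0)})=0$. It is *bounded* if $d\le\Omega$ on $\mathcal X$ for a finite constant $\Omega$.

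Every proximal function of Liu et al. (2022), set to $+\infty$ outside $\mathcal X$, is bounded in this sense. The map $\nabla d^*(z)=\arg\max_x\{\langle z,x\rangle-d(x)\}$ is $a$-Lipschitz. Moreover, $x=\nabla d^*(-z)$ if and only if $-z\in\partial d(x)$.

For the second class of proximal functions, assume that $\mathcal X$ has interior; otherwise, work in its affine hull. Let $B$ be a $\nu$-self-concordant barrier for $\mathcal X$, with $\nu\ge1$. One always exists with $\nu=\mathcal O(m)$, and its conjugate $B^*$ is self-concordant (Nesterov and Nemirovskii, 1994). Put $\|v\|_x^*=\langle v,\nabla^2B(x)^{-1}v\rangle^{1/2}$. We use three standard facts for interior points $x,x'$ (Nesterov, 2004, Theorems 4.1.5–4.1.7 and 4.2.7). The second comes from applying the self-concordance inequalities to $B^*$.

- **(B1)** $\nabla^2B(x)\succeq D^{-2}I$, and hence $\|v\|_x^*\le D\|v\|$.
- **(B2)** Let $\ell=\|\nabla B(x')-\nabla B(x)\|_x^*$. Then $\langle\nabla B(x')-\nabla B(x),x'-x\rangle\ge\ell^2/(1+\ell)$. If $\ell\le1/2$, then $\|\cdot\|_{x'}^*\le2\|\cdot\|_x^*$.
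- **(B3)** If $\|c+\nabla B(x)\|_x^*\le1/2$, then $\max_{u\in\mathcal X}\langle c,x-u\rangle\le\nu+\sqrt\nu+1/2$.

**Definition 3 (barrier proximal function).** For an interior point $x^{(0)}$ and $\omega=D^2/a$, let

$$d(x)=\omega\big(B(x)-B(x^{(0)})-\langle\nabla B(x^{(0)}),x-x^{(0)}\rangle\big).$$

In this case we set $\bar\nu=\nu+D\|\nabla B(x^{(0)})\|$ and $\Omega=\omega\bar\nu$.

By (B1), this is a proximal function. If $x^{(0)}$ minimizes $B$, then $\bar\nu=\nu$.

Throughout the paper, $1\ge\gamma_0\ge\gamma_1\ge\dots\ge0$ is a deterministic sequence. Starting from $z^{(0)}=0$, the centralized method is

$$x^{(t)}=\nabla d^*(-z^{(t)}),\qquad z^{(t+1)}=\frac{z^{(t)}+\nabla f(x^{(t)})}{1+\gamma_t}. \tag{2}$$

The gradients in $z^{(t)}$ have total weight $A_t$, where $A_0=0$ and $A_{t+1}=(A_t+1)/(1+\gamma_t)$. Induction gives

$$\gamma_tA_t\le1,\qquad A_{t+1}-A_t=\frac{1-\gamma_tA_t}{1+\gamma_t}\ge0. \tag{3}$$

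The next result shows that the gap is small when the gradient is close to a small multiple of the dual variable.

**Proposition 1.** Let $x=\nabla d^*(-z)$ and $\mu>0$.

i) If $d$ is bounded, then $\mathcal G(x)\le\mu\Omega+D\|\nabla f(x)-\mu z\|$.

ii) If $d$ is a barrier proximal function and $\|\nabla f(x)-\mu z\|_x^*\le\omega\mu/2$, then $\mathcal G(x)\le3\mu\Omega$.

*Proof.* i) Since $-z\in\partial d(x)$, we have $\langle z,x-u\rangle\le d(u)-d(x)\le\Omega$ for $u\in\mathcal X$. Apply Cauchy–Schwarz to the remainder $\nabla f(x)-\mu z$.

ii) Here $z=\omega(\nabla B(x^{(0)})-\nabla B(x))$. Thus (B3) applies to $c=\nabla f(x)/(\omega\mu)-\nabla B(x^{(0)})$, and it gives $\mathcal G(x)\le\omega\mu(3\nu+D\|\nabla B(x^{(0)})\|)$. ∎

For the lower bound we consider Euclidean dual averaging with general weights:

$$u^{(0)}=0,\qquad x^{(t)}=\Pi_{\mathcal X}(u^{(t)}),\qquad u^{(t+1)}=q_tu^{(t)}-a_t\nabla f(x^{(t)}). \tag{4}$$

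Normalize $L=1$. We call the weights *admissible* if $q_t\in[0,1]$, $a_t\in(0,2]$, and the total weight, given by $W_0=0$ and $W_{t+1}=q_tW_t+a_t$, is nondecreasing. The last condition says that the regularization $1/W_t$ applied to the averaged gradient never increases. By (3), this class contains (2) with $d=\|x\|^2/(2a)$ on $\mathcal X$ and $a\le2$.

**Theorem 1.** There are absolute constants $c,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, there are a Euclidean unit ball $\mathbb B$ and a function $f$ with $1$-Lipschitz gradient and $\|\nabla f(0)\|\le1$ such that, on $\mathcal X=\mathbb B\times[0,1]^2$, every admissible run of (4) satisfies

$$\mathcal G(x^{(t)})\ge c\,\epsilon\qquad\text{for all }t\le c\,\epsilon^{-4}.$$

**Remark 1.** The function does not depend on the weights, so the bound also covers adaptive and randomized weights. The quantities $D$ and $f(0)-f^*$ are bounded by absolute constants.

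**Proof of Theorem 1.** The component in $\mathbb B$ will drift slowly in direction, and multiplication by $q_t$ cannot undo a change of direction. The drift makes the other two partial derivatives oscillate. One of them is negative, while both weighted averages stay nonnegative.

Take $\epsilon$ below a sufficiently small absolute constant, and set

$$N=\lfloor\epsilon^{-2}/128\rfloor,\qquad T=\lfloor2^{-15}\epsilon^{-4}\rfloor .$$

Let $\mathbb B\subset\mathbb R^{2N+1}$, with coordinates indexed by $k=-N,\dots,N$, and let $K=\operatorname{diag}(k)$. For a unit vector $w$, define

$$\psi(w)=\langle w,Kw\rangle,\qquad V(w)=\|(K-\psi(w))w\|^2 .$$

These are the mean and variance of the distribution $(w_k^2)$. Let $\mathcal W$ consist of the positive unit vectors for which the second differences of $k\mapsto\log w_k$ lie in $[-2,-1]$ and a largest entry has index $|k|<N$. Let $w^{(0)}\in\mathcal W$ have entries proportional to $e^{-k^2/2}$, so that $\psi(w^{(0)})=0$. We first describe the drift.

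**Lemma 1.**

i) On $\mathcal W$, $e^{-4}/8\le V\le4$.

ii) If $w,w'\in\mathcal W$ and $\|w-w'\|\le1/2$, then $|\psi(w)-\psi(w')|\le8\|w-w'\|$.

iii) Let $\delta_t\in[0,32\epsilon^2]$, write $\psi_t=\psi(w^{(t)})$ and $V_t=V(w^{(t)})$, and define

$$w^{(t+1)}=\frac{w^{(t)}+\delta_t(K-\psi_t)w^{(t)}}{\sqrt{1+\delta_t^2V_t}}. \tag{5}$$

Then, for $t\le T$,

$$w^{(t)}\in\mathcal W,\qquad \delta_tV_t\le\psi_{t+1}-\psi_t\le3\delta_tV_t,\qquad \pi_t:=\prod_{\tau<t}\sqrt{1+\delta_\tau^2V_\tau}\le2 .$$

*Proof.* i) Let $w_k$ be a largest entry with $|k|<N$. The bounds on second differences give $w_{k+j}^2\le w_k^2e^{-|j|(|j|-1)}$ and $w_{k+1}^2\ge e^{-4}w_k^2$. Both $\sum_je^{-|j|(|j|-1)}$ and $\sum_jj^2e^{-|j|(|j|-1)}$ are less than $4$. Hence $w_k^2\ge1/4$ and $V\le4$. The indices $k$ and $k+1$ contribute at least $e^{-4}/8$ to $V$, because $(k-\psi)^2+(k+1-\psi)^2\ge1/2$.

ii) Write $\psi=\psi(w)$ and $\psi'=\psi(w')$. Then $\psi'-\psi=\langle w'-w,(K-\psi)(w'+w)\rangle$. By i), $|\psi'-\psi|\le\|w'-w\|(4+|\psi'-\psi|)$, and the claim follows.

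iii) We have $|\delta_t(k-\psi_t)|\le64\epsilon^2N\le1/2$ for $|k|\le N$. Up to a constant, step (5) adds $\log(1+\delta_t(k-\psi_t))$ to $\log w_k$. As a function of $k$, this term has first derivative in $[0,2\delta_t]$ and second derivative in $[-4\delta_t^2,0]$.

Initially, the second differences equal $-1$, and the first differences at the left and right ends equal $N-\frac12$ and $-(N-\frac12)$. Also,

$$4\sum_{t<T}\delta_t^2\le\tfrac18,\qquad 2\sum_{t<T}\delta_t\le\epsilon^{-2}/512<N-\tfrac12 .$$

So the second differences stay in $[-2,-1]$ and the end differences keep their signs. Thus $w^{(t)}\in\mathcal W$ and $\pi_t\le e^{1/16}$. Finally,

$$\psi_{t+1}-\psi_t=\frac{\delta_t\sum_k(k-\psi_t)^2(w_k^{(t)})^2\big(2+\delta_t(k-\psi_t)\big)}{1+\delta_t^2V_t},$$

and $\delta_t^2V_t\le1/4$. This gives the two bounds on the increment. ∎

We now prove Theorem 1 in four steps.

*Step 1: the objective.* Write $x=(p,v)$ with $v\in\mathbb R^2$, and $p=rw$ with $r=\|p\|$ and $\|w\|=1$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $0\le\chi'\le2$. Define

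$$\phi(p)=-\epsilon\langle w^{(0)},p\rangle-\epsilon\chi(8r)\big(r-\langle w^{(0)},p\rangle\big)-\epsilon^2\chi(4r)\psi(w).$$

This function is linear for $r\le1/8$, the cutoffs are constant for $r\ge1/2$, and $\epsilon^2\|K\|\le1$. Its Hessian is therefore bounded by an absolute constant. If $r\ge1/4$ or $w=w^{(0)}$, then

$$-\nabla\phi(p)=\alpha(p)\,w+\frac{2\epsilon^2\chi(4r)}r(K-\psi(w))w,\qquad \alpha(p)=\epsilon+4\epsilon^2\chi'(4r)\psi(w). \tag{6}$$

The second term is orthogonal to $w$ and is read as zero for $r\le1/4$.

Put $\Lambda=64e^4$ and $H=768\Lambda e^6$. Let $h$ be the continuous $1$-periodic function that equals $-1$ on $[0,\frac12]$, equals $H$ on $[\frac58,\frac78]$, and is linear in between. On $E=\{rw:0\le r\le1,\ w\in\mathcal W\}$, define

$$b_j(p)=H+\chi(4r-1)\Big(h\big(\Lambda\psi(w)/\epsilon+j/2\big)-H\Big),\qquad j=1,2 .$$

Then $-1\le b_j\le H$. For $r\le1/2$, both values equal $H$. For $r\ge3/4$, at least one equals $-1$.

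The map $w\mapsto\epsilon h(\Lambda\psi(w)/\epsilon+j/2)$ is Lipschitz on $\mathcal W$ with an absolute constant. This follows from Lemma 1 ii) for pairs within distance $1/2$, and from boundedness for the other pairs. Since $p\mapsto w$ is Lipschitz on $r\ge1/2$, the map $\epsilon b=\epsilon(b_1,b_2)$ is $M$-Lipschitz on $E$ for an absolute constant $M$.

We use the extension theorem of Wells (1973); see also Azagra et al. (2018). It states that values $\Phi$ and gradients $g$, prescribed on a subset of a Euclidean space, extend to a function with $M$-Lipschitz gradient on the whole space if, for all pairs in the subset,

$$\Phi(x')\le\Phi(x)+\tfrac12\langle g(x)+g(x'),x'-x\rangle+\tfrac M4\|x-x'\|^2-\tfrac1{4M}\|g(x)-g(x')\|^2 .$$

On $E\times\{0\}$, prescribe $\Phi=0$ and $g(p,0)=(0,\epsilon b(p))$. The inner product vanishes, so the condition holds.

The function $F(p,v)=\phi(p)+\Phi(p,v)$ thus has an $L_0$-Lipschitz gradient for an absolute constant $L_0\ge2$. Also $\nabla F(0)=\epsilon(-w^{(0)},H,H)$ has norm at most $1$. We take $f=F/L_0$. After rescaling $a_t$ and $W_t$, it suffices to study (4) on $F$ with $a_t\le1$.

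*Step 2: the drift.* We show by induction that, for $t\le T$,

$$u^{(t)}=\big(R_tw^{(t)},-\epsilon W_t\eta^{(t)}\big),\qquad \epsilon W_t\le R_t\le4\pi_t\epsilon W_t,\qquad \eta^{(t)}\ge0, \tag{7}$$

where $w^{(t)}$ follows (5). This implies $x^{(t)}=(p^{(t)},0)$, with $p^{(t)}=r_tw^{(t)}$ and $r_t=\min\{R_t,1\}$.

Let $t_0$ be the first time at which $\epsilon W_t>1/4$, possibly infinite. Before $t_0$, the gradient equals $\epsilon(-w^{(0)},H,H)$. So (7) holds through $t_0$, with $R_t=\epsilon W_t$, $w^{(t)}=w^{(0)}$, and $\eta^{(t)}=(H,H)$.

Now let $t_0\le t<T$ and assume (7) through time $t$. Since $W_t$ is nondecreasing, $r_t>1/4$ and $\theta_t:=a_t/W_{t+1}\le4\epsilon$. By (6), the direction is updated by (5), with

$$\hat R_t=q_tR_t+a_t\alpha(p^{(t)}),\qquad \delta_t=\frac{2a_t\epsilon^2\chi(4r_t)}{r_t\hat R_t},\qquad R_{t+1}=\hat R_t\sqrt{1+\delta_t^2V_t}.$$

Because $\psi_t\ge0$, we have $\hat R_t\ge\epsilon W_{t+1}$. Hence $\delta_t\le8\epsilon\theta_t\le32\epsilon^2$, as Lemma 1 requires.

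If $r_t\ge1/2$, then $\alpha=\epsilon$ and $\hat R_t\le4\pi_t\epsilon W_{t+1}$. If $r_t<1/2$, then $\hat R_t\le\frac12+\epsilon+8\epsilon^2N\le1\le4\epsilon W_{t+1}$. This proves the bounds on $R_{t+1}$. It also gives $\delta_t\ge\epsilon\theta_t/4$ when $r_t\ge1/2$.

By Lemma 1, the phase $\varphi_t=\Lambda\psi_t/\epsilon$ therefore satisfies

$$0\le\varphi_{t+1}-\varphi_t\le96\Lambda\theta_t\le\tfrac18,\qquad \varphi_{t+1}-\varphi_t\ge2\theta_t\ \text{ if }r_t\ge\tfrac12. \tag{8}$$

*Step 3: the last two coordinates stay at zero.* For $j=1,2$, (4) gives

$$\eta_j^{(t+1)}+1=(1-\theta_t)(\eta_j^{(t)}+1)+\theta_t\big(b_j(p^{(t)})+1\big). \tag{9}$$

All terms are nonnegative, and $1-\theta_\tau\ge e^{-2\theta_\tau}$ for $t_0\le\tau\le t$. If $\sum_{\tau=t_0}^t\theta_\tau\le2$, then $\eta_j^{(t+1)}+1\ge(H+1)e^{-4}\ge1$.

Otherwise, choose $t_1\ge t_0$ with $2<\sum_{\tau=t_1}^t\theta_\tau\le3$, and let $I=\{\tau\in[t_1,t]:b_j(p^{(\tau)})=H\}$. We claim that

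$$\sum_{\tau\in I}\theta_\tau\ge\frac1{768\Lambda}.$$

This is clear if the times in $[t_1,t]$ with $r_\tau<1/2$ have total $\theta$-weight at least $1$, since they belong to $I$. If they do not, then (8) gives $\varphi_{t+1}-\varphi_{t_1}\ge2$. The phase then crosses a whole interval $J$ of length $1/4$ on which $h(\cdot+j/2)=H$. Each step has length at most $1/8$, so the right half of $J$ is covered by steps that start in $J$. Their times belong to $I$, and hence $96\Lambda\sum_{\tau\in I}\theta_\tau\ge1/8$.

Unrolling (9) from $t_1$ now gives $\eta_j^{(t+1)}+1\ge(H+1)e^{-6}/(768\Lambda)\ge1$. This completes the induction.

*Step 4: the gap.* Let $t\le T$. If $r_t\le3/4$, the feasible point $(w^{(t)},0)$ shows that the gap of $F$ is at least $(1-r_t)\alpha(p^{(t)})\ge\epsilon/4$. If $r_t>3/4$, choose $j$ with $b_j(p^{(t)})=-1$. Raising $v_j$ from $0$ to $1$ shows that the gap is at least $\epsilon$. Dividing by $L_0$ proves the theorem. ∎

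## 4. Distributed Dual Averaging with Forgetting

In the distributed method, $s_i^{(t)}$ tracks the average gradient and $z_i^{(t)}$ estimates the dual variable in (2). The messages and the number of gradient evaluations are the same as in Liu et al. (2022).

> **Algorithm 1 (DDA with forgetting)**
>
> **Input:** $a>0$, a proximal function $d$ with center $x^{(0)}$, and $\{\gamma_t\}$.
>
> **Initialize:** $x_i^{(0)}=x^{(0)}$, $z_i^{(0)}=0$, $s_i^{(0)}=\nabla f_i(x^{(0)})$.
>
> For $t=0,1,\dots$, each agent $i$ computes
>
> 1. $z_i^{(t+1)}=\dfrac1{1+\gamma_t}\sum_jp_{ij}^{(t)}\big(z_j^{(t)}+s_j^{(t)}\big)$
> 2. $x_i^{(t+1)}=\nabla d^*(-z_i^{(t+1)})$
> 3. $s_i^{(t+1)}=\sum_jp_{ij}^{(t)}s_j^{(t)}+\nabla f_i(x_i^{(t+1)})-\nabla f_i(x_i^{(t)})$

### 4.1 Analysis setup

Following Duchi et al. (2012), let $y^{(t)}=\nabla d^*(-\bar z^{(t)})$. Put $\bar g^{(t)}=\frac1n\sum_i\nabla f_i(x_i^{(t)})$. Double stochasticity gives $\bar s^{(t)}=\bar g^{(t)}$, and therefore

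$$(1+\gamma_t)\bar z^{(t+1)}=\bar z^{(t)}+\bar g^{(t)}. \tag{10}$$

Define

$$G^{(t)}=\frac{y^{(t)}-y^{(t+1)}}a,\qquad Q_t=\langle\bar z^{(t+1)}-\bar z^{(t)},G^{(t)}\rangle,$$

$$\zeta_{i,t}=\|z_i^{(t)}-\bar z^{(t)}\|,\qquad \zeta_t^2=\frac1n\sum_i\zeta_{i,t}^2 .$$

The vector $G^{(t)}$ is the residual bounded by Liu et al. (2022). Strong monotonicity of $\partial d$ gives $Q_t\ge\|G^{(t)}\|^2$. We keep the larger quantity $Q_t$ because, for a barrier, it controls the dual step in the local norm.

Since $\|x_i^{(t)}-y^{(t)}\|\le a\zeta_{i,t}$, Assumption 1 yields

$$\|\nabla f(y^{(t)})-\bar g^{(t)}\|\le aL\zeta_t,\qquad \|\nabla f(x_i^{(t)})-\bar g^{(t)}\|\le aL(\zeta_{i,t}+\zeta_t), \tag{11}$$

$$\Big(\frac1n\sum_i\|\nabla f_i(x_i^{(t+1)})-\nabla f_i(x_i^{(t)})\|^2\Big)^{1/2}\le aL\big(\|G^{(t)}\|+\zeta_t+\zeta_{t+1}\big). \tag{12}$$

**Lemma 2.** Under Assumption 1, the potential $\mathcal E_t=f(y^{(t)})+\gamma_td(y^{(t)})$ satisfies

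$$\mathcal E_{t+1}-\mathcal E_t\le-aQ_t+a^2L\big(\tfrac12Q_t+\zeta_t\sqrt{Q_t}\big).$$

*Proof.* By (10) and $-\bar z^{(t+1)}\in\partial d(y^{(t+1)})$,

$$\begin{aligned}\langle\bar g^{(t)},y^{(t+1)}-y^{(t)}\rangle&=-aQ_t+\gamma_t\langle\bar z^{(t+1)},y^{(t+1)}-y^{(t)}\rangle\\&\le-aQ_t+\gamma_t\big(d(y^{(t)})-d(y^{(t+1)})\big).\end{aligned}$$

Smoothness and (11) give

$$f(y^{(t+1)})-f(y^{(t)})\le\langle\bar g^{(t)},y^{(t+1)}-y^{(t)}\rangle+a^2L\big(\tfrac12\|G^{(t)}\|^2+\zeta_t\|G^{(t)}\|\big).$$

Combine the two bounds, using $\|G^{(t)}\|^2\le Q_t$, $\gamma_{t+1}\le\gamma_t$, and $d\ge0$. ∎

### 4.2 Rate of convergence

Let $\Delta=f(x^{(0)})-f^*$ and $\sigma^2=\frac1n\sum_i\|\nabla f_i(x^{(0)})-\nabla f(x^{(0)})\|^2$. The main result is the following.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that

$$\lambda:=1-\frac{aL}2\Big(\frac{1+\beta}{1-\beta}\Big)^2>0. \tag{13}$$

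Set

$$C=\frac1{\lambda^2}\Big(\frac{3\Delta}a+\frac{8\beta^2\sigma^2}{(1-\beta)^3}\Big).$$

Then Algorithm 1 has the following properties.

i) For every proximal function,

$$\sum_{t\ge0}\mathbb E\Big[\|G^{(t)}\|^2+\frac1{na^2}\sum_i\|x_i^{(t)}-y^{(t)}\|^2\Big]\le C .$$

ii) For every bounded proximal function, with $\mu_t=\gamma_{\lfloor t/2\rfloor}+2/t$,

$$\frac1n\sum_i\sum_{t\ge1}\gamma_t^2\,\mathbb E\big[(\mathcal G(x_i^{(t)})-\Omega\mu_t)_+^2\big]\le(7aL+2\gamma_0)^2D^2C .$$

iii) For every barrier proximal function,

$$\frac1n\sum_i\sum_{t\ge0}\gamma_t^2\,\mathbb P\big(\mathcal G(x_i^{(t)})>3\Omega\gamma_t\big)\le\frac{684\,a^2C}{D^2}.$$

**Corollary 1.** Under the hypotheses of Theorem 2, the following hold.

a) Use a barrier proximal function and $\gamma_t=\sqrt{k/(k+t)}$, for any $k>0$. Almost surely,

$$\max_i\mathcal G(x_i^{(t)})^2\le\frac{9k\Omega^2}t$$

for all $t$ outside a set of density zero. Moreover, for an independently and uniformly drawn agent $i$, with probability at least $1-2736a^2C/(kD^2)$,

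$$\min_{t/2\le\tau\le t}\mathcal G(x_i^{(\tau)})^2\le\frac{18k\Omega^2}t\qquad\text{for all }t\ge k .$$

b) Use a bounded proximal function and $\gamma_t=(t+1)^{-1/4}$. Then

$$\frac1{nt}\sum_i\sum_{\tau=1}^t\mathbb E\,\mathcal G(x_i^{(\tau)})^2=\mathcal O(t^{-1/2}).$$

c) Fix $\epsilon\in(0,3\Omega]$ and use $\gamma_t\equiv\gamma=\epsilon/(3\Omega)$. Let $N_\epsilon$ be the number of rounds $t\ge1$ in the entire run with $\mathcal G(x_i^{(t)})>\epsilon$, averaged over the agents. Then

$$\mathbb EN_\epsilon\le\begin{cases}6156\,\bar\nu^2D^2C\,\epsilon^{-2}&\text{for a barrier proximal function},\\[2pt] 6\Omega\epsilon^{-1}+81(7aL+2\gamma)^2\Omega^2D^2C\,\epsilon^{-4}&\text{for a bounded proximal function}.\end{cases}$$

In particular, almost surely every agent has gap at most $\epsilon$ from some round onward.

**Remark 2.** Part i) of Theorem 2 implies that the original residual tends to zero and that its minimum over $t$ rounds is $\mathcal O(1/t)$. With $\gamma_t\equiv0$, this is the rate in Theorem 2 of Liu et al. (2022). To compare stepsizes, set

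$$\kappa=\frac{aL\beta}{(1-\beta)^2},\qquad \xi=1-2\kappa,\qquad\text{so that}\quad\lambda=\xi-\frac{aL}2 .$$

That theorem assumes $\xi>0$ and

$$\frac1{aL}>\frac12+\frac4{3(1-\rho(\mathbf M))},\qquad \mathbf M=\begin{bmatrix}\beta&\beta\\aL(1+\beta)&\beta(1+aL)\end{bmatrix}.$$

The smaller eigenvalue of $\mathbf M$ is at most $\beta$, and $\det(I-\mathbf M)=(1-\beta)^2\xi$. Hence $0<1-\rho(\mathbf M)\le\xi$. Their assumption therefore forces $aL<3\xi/4$, whereas (13) asks only for $aL<2\xi$. As $\beta\to0$, (13) recovers the full centralized range $a<2/L$.

**Remark 3.** If all $f_i$ coincide, Algorithm 1 reduces to (2). Theorem 1 therefore shows that the exponents for bounded proximal functions in b) and c) cannot be improved uniformly in the dimension. The set in that theorem has a barrier with $\nu=5$. On that set, the worst-case complexity is thus $\Theta(\epsilon^{-4})$ with the Euclidean proximal function and $\mathcal O(\epsilon^{-2})$ with the barrier, started at its minimizer. On general sets, $\nu$ may grow with $m$.

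**Proof of Theorem 2.** Condition (13) implies $\kappa<1/2$, $\lambda\le\xi\le1$, and $aL\le2\xi\le2$. For $T\ge1$, define

$$U^2=\sum_{t<T}\mathbb EQ_t,\qquad Z^2=\sum_{t\le T}\mathbb E\zeta_t^2,\qquad \hat\sigma=\frac{\beta\sigma}{(1-\beta)^{3/2}}.$$

The two sums are finite, because all variables are bounded over any finite horizon. We first bound the disagreement.

**Lemma 3.** Under the hypotheses of Theorem 2, $\xi Z\le\kappa U+\hat\sigma$.

*Proof.* Subtracting the average commutes with $P^{(t)}$ and does not increase $\|\cdot\|_{\mathbb E}$. By (1) and (12),

$$\begin{aligned}\|\tilde{\mathbf z}^{(t+1)}\|_{\mathbb E}&\le\beta\|\tilde{\mathbf z}^{(t)}\|_{\mathbb E}+\beta\|\tilde{\mathbf s}^{(t)}\|_{\mathbb E},\\ \|\tilde{\mathbf s}^{(t+1)}\|_{\mathbb E}&\le\beta\|\tilde{\mathbf s}^{(t)}\|_{\mathbb E}+aL\big(\sqrt{\mathbb EQ_t}+\|\tilde{\mathbf z}^{(t)}\|_{\mathbb E}+\|\tilde{\mathbf z}^{(t+1)}\|_{\mathbb E}\big).\end{aligned}$$

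The initial values are $0$ and $\sigma$. Let $S^2=\sum_{t\le T}\|\tilde{\mathbf s}^{(t)}\|_{\mathbb E}^2$. Convolution with $(\beta^j)_{j\ge0}$ has norm at most $1/(1-\beta)$ on $\ell_2$. Unrolling the recursions therefore gives

$$Z\le\frac{\beta S}{1-\beta},\qquad S\le\frac\sigma{\sqrt{1-\beta^2}}+\frac{aL(U+2Z)}{1-\beta}.$$

Hence $Z\le\hat\sigma+\kappa(U+2Z)$. ∎

We now prove the three parts in turn.

i) Sum Lemma 2 over $t<T$, using $\mathcal E_0=f(x^{(0)})$ and $\mathcal E_T\ge f^*$. Taking expectations and applying Cauchy–Schwarz gives

$$U^2\le\frac\Delta a+\frac{aL}2U^2+aLZU .$$

Multiply by $\xi$, apply Lemma 3, and use $\xi+2\kappa=1$ and $aL\le2\xi$. This yields

$$\lambda U^2\le\frac{\xi\Delta}a+aL\hat\sigma U\le\frac{\xi\Delta}a+\frac\lambda2U^2+\frac{2\xi^2\hat\sigma^2}\lambda .$$

It follows that

$$U^2\le\frac{\xi^2}{\lambda^2}\Big(\frac{2\Delta}a+4\hat\sigma^2\Big),\qquad Z^2\le\frac{U^2/2+2\hat\sigma^2}{\xi^2}\le\frac1{\lambda^2}\Big(\frac\Delta a+4\hat\sigma^2\Big).$$

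Let $T\to\infty$, and from now on write $U$ and $Z$ for the limits. Then

$$U^2+Z^2\le C. \tag{14}$$

Since $\|G^{(t)}\|^2\le Q_t$ and $\|x_i^{(t)}-y^{(t)}\|\le a\zeta_{i,t}$, this proves i).

ii) Put $\theta_t=1/(1+A_t)$. By (3), $\theta_t$ is nonincreasing, $\gamma_t\le2\theta_t$, and $A_t\ge A_1\ge1/2$ for $t\ge1$.

Fix $t\ge1$, and let $l=\lceil t/2\rceil$ and $\gamma=\gamma_{\lfloor t/2\rfloor}$. Keeping only the $l$ most recent weights and using Bernoulli's inequality gives

$$A_t\ge\sum_{j=1}^l(1+\gamma)^{-j}\ge\frac l{1+l\gamma}.$$

Hence $1/A_t\le\mu_t$.

Define $e^{(0)}=0$ and $e^{(t)}=\bar g^{(t)}-\bar z^{(t)}/A_t$ for $t\ge1$. Equation (10) implies

$$e^{(t+1)}=(1-\theta_t)e^{(t)}+\bar g^{(t+1)}-\bar g^{(t)}.$$

By convexity of the squared norm and $\theta_{t+1}\le\theta_t$,

$$\theta_{t+1}\|e^{(t+1)}\|^2\le\theta_t\|e^{(t)}\|^2-\theta_t^2\|e^{(t)}\|^2+\|\bar g^{(t+1)}-\bar g^{(t)}\|^2 .$$

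Summing over $t$ and using (12), we obtain

$$\Big(\sum_t\gamma_t^2\,\mathbb E\|e^{(t)}\|^2\Big)^{1/2}\le2aL(U+2Z). \tag{15}$$

Apply Proposition 1 i) to $(x_i^{(t)},z_i^{(t)})$ with $\mu=1/A_t$. Together with (11), it gives

$$\frac{\gamma_t}D\big(\mathcal G(x_i^{(t)})-\Omega\mu_t\big)_+\le\gamma_t\|e^{(t)}\|+aL(\zeta_{i,t}+\zeta_t)+2\gamma_0\zeta_{i,t}.$$

Take the norm $(\frac1n\sum_i\sum_{t\ge1}\mathbb E[\,\cdot^2])^{1/2}$ of both sides. By Minkowski's inequality, (15), and (14), the right side has norm at most

$$aL(2U+6Z)+2\gamma_0Z\le(7aL+2\gamma_0)\sqrt C .$$

This proves ii).

iii) Fix $i$ and $t$ with $\gamma:=\gamma_t>0$, and write $x=x_i^{(t)}$ and $y=y^{(t)}$. We show that $\mathcal G(x)\le3\Omega\gamma$ whenever

$$\frac{a^2}{D^2}\big(Q_t+\zeta_{i,t}^2+\zeta_t^2\big)\le\frac{\gamma^2}{342}. \tag{16}$$

Recall that $\nabla B(\nabla d^*(-z))=\nabla B(x^{(0)})-z/\omega$. With $\ell=\|\bar z^{(t+1)}-\bar z^{(t)}\|_y^*/\omega$, (B2) gives

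$$\frac{\ell^2}{1+\ell}\le\frac{aQ_t}\omega=\frac{a^2Q_t}{D^2}\le\frac{\gamma^2}{342}\le\frac{(\gamma/18)^2}{1+\gamma/18}.$$

Thus $\ell\le\gamma/18$. By (16), $D\zeta_{i,t}/\omega$ and $D\zeta_t/\omega$ are also at most $\gamma/18$. In particular, (B1) gives $\|\nabla B(x)-\nabla B(y)\|_y^*\le1/18$, so $\|\cdot\|_x^*\le2\|\cdot\|_y^*$ by (B2).

By (10),

$$\nabla f(x)-\gamma z_i^{(t)}=\big(\nabla f(x)-\bar g^{(t)}\big)+(1+\gamma)\big(\bar z^{(t+1)}-\bar z^{(t)}\big)-\gamma\big(z_i^{(t)}-\bar z^{(t)}\big).$$

Using (11), (B1), $aL\le2$, and $\gamma\le1$, we get

$$\frac1\omega\|\nabla f(x)-\gamma z_i^{(t)}\|_x^*\le\frac{4\gamma}{18}+\frac{4\gamma}{18}+\frac\gamma{18}=\frac\gamma2 .$$

Proposition 1 ii) now gives $\mathcal G(x)\le3\Omega\gamma$, as claimed.

Consequently, on every sample path and for all $i$ and $t$,

$$\gamma_t^2\,\mathbb 1\{\mathcal G(x_i^{(t)})>3\Omega\gamma_t\}\le\frac{342a^2}{D^2}\big(Q_t+\zeta_{i,t}^2+\zeta_t^2\big).$$

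Average over $i$, sum over $t$, and take expectations. Since $U^2+2Z^2\le2C$, this proves iii). ∎

**Proof of Corollary 1.** a) Let $\mathcal T_i=\{t:\mathcal G(x_i^{(t)})>3\Omega\gamma_t\}$ and $X_i=\sum_{t\in\mathcal T_i}k/(k+t)$. By Theorem 2 iii), each $X_i$ is almost surely finite. Kronecker's lemma shows that each $\mathcal T_i$, and hence their union, has density zero.

For a uniformly drawn agent, Markov's inequality gives $X_i<k/4$ with the stated probability. If $t\ge k$, then $\sum_{t/2\le\tau\le t}\gamma_\tau^2\ge k/4$. On that event, some $\tau\in[t/2,t]$ therefore lies outside $\mathcal T_i$.

b) Use $\mathcal G^2\le2\Omega^2\mu_\tau^2+2(\mathcal G-\Omega\mu_\tau)_+^2$ and Theorem 2 ii). Both $\sum_{\tau\le t}\mu_\tau^2$ and $\gamma_t^{-2}$ are $\mathcal O(\sqrt t)$.

c) In the barrier case, divide the bound in iii) by $\gamma^2=a^2\epsilon^2/(9\bar\nu^2D^4)$. In the bounded case, $\Omega\mu_t\le2\epsilon/3$ once $t\ge6\Omega/\epsilon$. Each such round with gap above $\epsilon$ contributes at least $\gamma^2\epsilon^2/9$ to the sum in ii). ∎

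## 5. Example

We specialize the result to the distributed principal component analysis problem of Liu et al. (2022). The example is analytical, and no simulation is reported.

Here $\mathcal X$ is the unit ball and $f_i(x)=-\|M_ix\|^2$, so $D=2$, $L=2\max_i\|M_i\|^2$, and $\Delta\le L/2$. The barrier $B(x)=-\log(1-\|x\|^2)$ has $\nu=1$, and every center with $\|x^{(0)}\|\le1/2$ gives $\bar\nu<4$. Step 2 of Algorithm 1 becomes

$$x_i^{(t)}=\frac{v_i^{(t)}}{1+\sqrt{1+\|v_i^{(t)}\|^2}},\qquad v_i^{(t)}=\frac{2x^{(0)}}{1-\|x^{(0)}\|^2}-\frac a4z_i^{(t)}.$$

Like projection onto the ball, this takes $\mathcal O(m)$ operations. The choice $a=(1-\beta)^2/(L(1+\beta)^2)$ gives $\lambda=1/2$, and Corollary 1 c) yields

$$\mathbb EN_\epsilon=\mathcal O\Big(\Big(\frac{L^2}{(1-\beta)^2}+\frac{\sigma^2}{(1-\beta)^3}\Big)\frac1{\epsilon^2}\Big),$$

with a constant independent of $m$ and $n$.

## 6. Conclusion

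A scalar forgetting factor turns the residual bound for nonconvex DDA into a guarantee of approximate stationarity, on any compact convex set and over stochastic networks. The complexity is $\mathcal O(\epsilon^{-4})$ for bounded proximal functions, and this is sharp in the Euclidean case over all admissible weights. A barrier proximal function gives $\mathcal O(\epsilon^{-2})$, the same order in $\epsilon$ as proximal gradient methods.

Two questions remain open. The first is whether some proximal function attains $\mathcal O(\epsilon^{-2})$ on every set without the factor $\nu^2$. The second is whether an adaptive forgetting rule can remove the exceptional rounds in Corollary 1 a).
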